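# The Asymptotically Exact Bayesian Regret of Optimization with Noisy Gradients: A log³T Law for Smooth Gaussian Process Priors on a Box

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine the leading term of the optimal Bayesian cumulative regret when each query returns a function value and a gradient, both with independent Gaussian noise. The domain is a box of fixed dimension and the horizon $T$ is known. The prior is a stationary, infinitely differentiable Gaussian process whose spectral density is bounded below near the origin, such as the squared exponential prior. The optimal regret is $(\sigma_0^2\mu/72+o(1))\log^3T$, where $\sigma_0^2$ is the variance of the value noise and $\mu\in(0,\infty)$ is an intensity of near-ties between local maxima. The variance of the gradient noise does not enter this term. The lower bound holds for every policy. The constant is approached arbitrarily closely by a policy that certifies local maxima through their optimality conditions and does not use the kernel. We make no claim of computational efficiency. One of the three logarithms is caused by the box constraints, through near-failures of strict complementarity.**

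## I. Introduction

Gradient measurements are often available in controller tuning and policy search, and they can speed up Bayesian optimization (BO) [2]. Makrygiorgos, Paulson and Mesbah [1] proposed using them to discard points that cannot satisfy the Karush-Kuhn-Tucker (KKT) conditions. Their method, NOBO, performs well in experiments. Its guarantee, however, is the one already known without gradients: $\sqrt T$ times information-gain factors, for a fixed function in a reproducing kernel Hilbert space (RKHS). They expected faster convergence in practice, and noted that minimizing regret exactly is an intractable dynamic program. Later work has put stationarity into expected improvement [3] and proved local regret bounds for gradient-directed BO [4].

We ask how much gradients are worth when the objective is drawn from the Gaussian process (GP) prior itself. With values alone, the regret is $\Omega(\sqrt T)$ under regularity assumptions on the prior [5], [6]. The closest earlier result is due to Shekhar and Javidi [6], whose two-phase gradient method achieves $O(d\log^2T)$ when given additional prior knowledge. That order agrees with Lai's $\log^2T$ law for the Bayes regret of finitely many arms [7]. It suggests that gradients turn BO into an ordinary bandit whose arms are the local maxima. We know of no earlier lower bound on Bayesian cumulative regret with gradients.

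We show that, for the smooth stationary priors of Assumption 1 on a box, the optimal Bayesian regret has order $\log^3T$, and we identify its constant. In particular, no policy has unconditional Bayesian regret $O(\log^2T)$. The reason is geometric. Near the boundary, two distinct KKT points can be close in both position and value, and every dyadic scale of separation contributes equally to the intensity of such ties. Gradients resolve a tie with gap $\Delta$ and separation $r$ more cheaply than values when $r\ll\Delta^{1/6}$. When $r\gg\Delta^{1/6}$, the full price of a two-armed bandit must be paid.

Our policy builds on the idea of [1] that optimality conditions should restrict the search. We do not analyze NOBO itself.

## II. Problem Statement

### A. Optimization goal and regularity assumptions

We maximize $f$ over $X=[0,1]^d$. A query $x_t\in X$ returns

$$y_{0,t}=f(x_t)+\zeta_{0,t},\qquad y_{i,t}=\partial_if(x_t)+\zeta_{i,t},\quad i=1,\dots,d. \tag{1}$$

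The noises are centered Gaussians, independent of each other and of $f$. Their variance is $\sigma_0^2>0$ for values and $\sigma_1^2>0$ for derivatives.

*Assumption 1:* $f$ is a centered stationary GP on $\mathbb R^d$. Its spectral density has finite moments of all orders and is bounded away from zero near the origin.

This covers squared exponential and rational quadratic kernels with arbitrary lengthscales. It excludes Matérn kernels.

The box is the disjoint union of its relatively open faces, from the vertices to the interior. For a face $F$, let $I(F)$ be its set of free coordinates. Write $\nabla_F$ and $\nabla_F^2$ for the gradient and Hessian in these coordinates, and $s_F(x)$ for the smallest singular value of $\nabla_F^2f(x)$. At a vertex, the Hessian determinant is $1$ and $s_F=\infty$.

A *peak* is a local maximizer on $X$. At a peak $x\in F$ we have $\nabla_Ff(x)=0$ and $\nabla_F^2f(x)\preceq0$, and the inward derivative in each fixed coordinate is nonpositive. The negatives of these inward derivatives are the KKT multipliers. The conditions are sufficient when all the inequalities are strict.

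Let $x^\star$ be the global maximizer, $f^\star=f(x^\star)$ and $D=f^\star-f$. For a peak $y\in F$, put

$$\Delta_y=D(y),\qquad r_y=|y-x^\star|,\qquad s_y=s_F(y).$$

Sums over $y$ run over peaks. Derivatives are measured in operator norm. For an integer $p\ge4$ fixed in Section III, let $M_f=3+\|f\|_{C^p([-2,3]^d)}$. We write $L=\log T$. Constants $c,C$ may depend on $d$, the prior, the noise variances and a parameter $\eta\in(0,1/100]$, but never on $T$.

### B. Gaussian process tools

The paths of $f$ are smooth, and their $C^n$ norms on compact sets have Gaussian tails [8]. Let $\mathcal H$ be the RKHS of the prior.

Fix a function $\chi$ that is positive on $X$ and has a smooth Fourier transform supported in a sufficiently small ball. By Assumption 1,

$$P\chi^n\in\mathcal H\quad\text{for every polynomial }P\text{ and }n=1,2,3. \tag{2}$$

For bounded degree, the norm is at most $C$ times the largest coefficient of $P$. Hence any finite, linearly independent family of values and derivatives at points of $X$ has a nondegenerate Gaussian law.

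A continuous GP on $X$ whose increments all have positive variance has a unique maximizer almost surely [9, Lemma 2.6]. This applies to $f$, and also to $f$ conditioned on finitely many derivatives at one point.

For distinct points $x\in F$ and $y\in F'$, put $r=|x-y|$ and

$$Z=\big(\nabla_Ff(x),\nabla_{F'}f(y),f(x)-f(y)\big),\qquad J=|\det\nabla_F^2f(x)\,\det\nabla_{F'}^2f(y)|.$$

Let $\pi_{x,y}(\delta)$ be the density of $Z$ at $(0,0,\delta)$, and let $\mathbb E_\delta$ denote conditioning on that value. For $\delta\ge0$, define a measure on triples $(x,y,f)$ by

$$\nu_\delta(W)=\sum_{F,F'}\int_F\!\int_{F'}\pi_{x,y}(\delta)\,\mathbb E_\delta\big[JW\,1\{x\text{ is a global maximizer},\ y\text{ is a peak}\}\big]\,dy\,dx.$$

The weighted Kac-Rice formula [10, Theorems 6.2 and 6.4], extended to measurable $W\ge0$ by a monotone class argument, gives

$$\mathbb E\sum_{y\ne x^\star}W(x^\star,y,f)=\int_0^\infty\nu_\delta(W)\,d\delta. \tag{3}$$

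Its one-point version, together with $|\det\nabla_F^2f|/s_F\le M_f^{d}$, gives

$$\mathbb E\sum_yM_f^n(1+1/s_y)<\infty\quad\text{for every }n. \tag{4}$$

Finally, suppose $\varphi\in\mathcal H$ has $Z(\varphi)=(0,0,\delta)$. The Cameron-Martin formula [11] gives

$$\pi_{x,y}(\delta)\,\mathbb E_\delta[W(f)]=\pi_{x,y}(0)\,\mathbb E_0\big[W(f+\varphi)e^{-\langle f,\varphi\rangle-\|\varphi\|_{\mathcal H}^2/2}\big]. \tag{5}$$

Under $\mathbb E_0$, the variable $\langle f,\varphi\rangle$ is a centered Gaussian of variance at most $\|\varphi\|_{\mathcal H}^2$.

### C. Performance metrics

The cumulative regret is $R_T=\sum_{t\le T}D(x_t)$. The optimal Bayesian regret is

$$\mathcal R_T^\star=\inf\mathbb E R_T.$$

The expectation includes the draw of $f$. The infimum is over all randomized adaptive policies, which may know $T$, the prior and the noise variances. Thus $\mathcal R_T^\star$ is the value of the Bayesian dynamic program.

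## III. Peak-Certifying Optimization (PECO)

The policy screens the box until the data certify a finite list of peaks. It then treats each peak as an arm.

Fix an integer $p\ge1+\max\{26d+24,\,d/\eta\}$. The constants used by the policy depend only on $d,\eta,\sigma_0,\sigma_1$. We start with two standard estimators. The second uses barycentric spanners [12].

*Lemma 1:* Suppose that each average of $n$ noise terms formed below has magnitude at most $C\sqrt{L/n}$. Let $\alpha,\varepsilon\in(0,1]$.

(a) There is an integer $p'$, depending only on $p,d,\eta$, with the following property. If $\|f\|_{C^{p'}(X)}\le L$, then $C\alpha^{-2-\eta}L^{3/2}$ queries determine all derivatives of orders $0,\dots,p$ within $\alpha$, uniformly on $X$.

(b) Let $1+\|f\|_{C^p(X)}\le M$. Suppose a compact set $A\subseteq X$ meets $N$ cells of the grid of side $\rho=1/\lceil\varepsilon^{-1/(p-1)}\rceil$. Then $CNL\varepsilon^{-2}$ queries in $A$ determine $f$ and $\nabla f$ on $A$ within $C_0M\varepsilon$, for a constant $C_0\ge1$.

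*Proof:* For (a), average $n$ values at each node of a grid of mesh $s$. Interpolate piecewise by polynomials of coordinate degree $p'-1$. The derivative errors are at most $Cs^{-p}(\sqrt{L/n}+Ls^{p'})$. Take $s\asymp(c\alpha/L)^{1/(p'-p)}$, $n=\lceil CLs^{-2p}\alpha^{-2}\rceil$ and $p'$ large.

For (b), on each cell, $f$ and its partial derivatives are within $CM\varepsilon$ of polynomials of degree $p-2$. Restrict this polynomial space to the part of $A$ in the cell, and choose interpolation nodes that maximize the absolute Vandermonde determinant. By Cramer's rule, the Lagrange basis is bounded by $1$ there. Interpolate averages of $\lceil L\varepsilon^{-2}\rceil$ observations per node. ■

Put $\varepsilon_j=2^{-j}$, $a_j=C_0M\varepsilon_j$ and $A_0=X$. *Screening level $j$* applies Lemma 1(b) to $(A_j,\varepsilon_j)$, obtains a value estimate $\hat f_j$, and sets

$$A_{j+1}=\text{closure of }\{x\in A_j:\hat f_j(x)\ge\sup\nolimits_{A_j}\hat f_j-30a_j\}.$$

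The *confidence set* $\mathcal C$ consists of all $g$ with $\|g\|_{C^p(X)}\le M$ that agree with every estimate made so far, within its stated accuracy.

Suppose $f,g\in\mathcal C$ after level $j$. Induction on $j$ gives

$$\{D\le28a_j\}\subseteq A_j\subseteq\{D\le64a_j\},\qquad |g-f|,\ |\nabla g-\nabla f|\le2a_j\ \text{ on }A_j. \tag{6}$$

The same induction shows that every global maximizer $z$ of $g$ lies in $A_j$. It follows that $D(z)\le4a_j$.

*Definition 1:* A *certificate* at level $j$ is a finite list of compact convex sets $K_i\subseteq X$ and numbers $m_i\ge M\sqrt{\varepsilon_j}$ such that every $g\in\mathcal C$ satisfies the following.

1. $g$ is $m_i$-strongly concave on $K_i$. We allow $m_i=\infty$ for a singleton.
2. The maximizers $z_i$ of $g$ on the sets $K_i$ are distinct peaks of $g$, and they include all its global maximizers.
3. If $z_i$ lies in the face $F$, the smallest singular value of $\nabla_F^2g(z_i)$ is at most $3m_i$.

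Each $K_i$ is an *arm*, with an iterate started anywhere in $K_i$. Its $n$th pull queries the iterate and then takes a gradient ascent step of size $2/(m_in)$, projected onto $K_i$, as in [13].

Let $\bar Y_i(n)$ be the mean of the values observed in the first $n$ pulls. Following the confidence levels of [7], we use the index

$$\bar Y_i(n)+\beta(n)+\frac1{\sqrt n}+\frac{b_i}n,\qquad \beta(n)=(1+\eta)\sigma_0\sqrt{\frac{2\log^+(T/n)}n},\qquad b_i=\frac{CM^2L}{m_i}. \tag{7}$$

An arm that has not been pulled has infinite index.

---

**Algorithm 1** PECO. It stops after $T$ queries, and plays arbitrarily if $\mathcal C$ becomes empty.

**Input:** $T,\eta,\sigma_0,\sigma_1$.

1. Apply Lemma 1(a) with $\alpha=1$. Set $M$ to $2$ plus the estimated $C^p(X)$ norm.
2. Run screening levels $0,1,\dots$ until a certificate exists. Call the last level $j_0$.
3. Pull the surviving arm with the largest index.
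4. If the second-largest pull count among all arms has just reached $\lceil\varepsilon_j^{-2-4\eta}\rceil$ for some $j\ge0$:
   - apply Lemma 1(a) with $\alpha=\sqrt{\varepsilon_j}$;
   - run screening level $j$ if $j>j_0$;
   - discard each arm that contains no global maximizer of any $g\in\mathcal C$.
5. Return to line 3.

---

The duration of line 2 is controlled by a nondegeneracy margin for the KKT system:

$$\gamma=\min_F\min_{x\in\bar F}\Big(|\nabla_Ff(x)|+\min\big\{s_F(x)^2,\ \min_{i\notin I(F)}|\partial_if(x)|\big\}\Big).$$

*Lemma 2:* There is a constant $C_1$ such that, if $f\in\mathcal C$ after level $j$ and $\gamma\ge C_1M^2\varepsilon_j$, then a certificate exists at level $j$.

*Proof:* Write $\varepsilon=\varepsilon_j$ and $a=a_j$. Take $g\in\mathcal C$ and put $g_t=f+t(g-f)$ for $t\in[0,1]$.

Suppose $x\in\bar F$, $D(x)\le20a$ and $\nabla_Fg_t(x)=0$. By (6), $|\nabla_Ff(x)|\le2a$. All points of $\bar F$ within $\sqrt\varepsilon/2$ of $x$ therefore lie in $A_j$. One-sided differences of gradients give

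$$\|\nabla_F^2(g-f)(x)\|\le CM\sqrt\varepsilon. \tag{8}$$

For $C_1$ large, the definition of $\gamma$ now shows that all singular values of $\nabla_F^2g_t(x)$ are at least $\sqrt\gamma/2$. It also shows that $\partial_ig_t(x)\ne0$ for $i\notin I(F)$. Applying the last fact to the open face containing $x$ shows that $x\in F$.

By the implicit function theorem, a critical point of $g_0$ or $g_1$ on $F$ with $D\le10a$ continues uniquely to a path $z(t)\in F$ of critical points, for as long as $D\le20a$. Since $\frac d{dt}g_t(z(t))=(g-f)(z(t))$, the value of $D$ changes by at most $6a$. So the path exists on all of $[0,1]$. It preserves the signature of the Hessian and the signs of the inward derivatives, and therefore carries peaks to peaks. Its length is at most $4a/\sqrt\gamma\le\sqrt\varepsilon$.

For each of the finitely many peaks $y\in F$ of $f$ with $\Delta_y\le10a$, take

$$m=s_y/2,\qquad K=\{x\in\bar F:|x-y|\le m/(2M)\}.$$

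Here $m\ge\sqrt\gamma/2$. By (8), $\nabla_F^2g$ is within $m$ of $\nabla_F^2f(y)$ on $K$. The set $K$ also contains the endpoint of the path from $y$. This proves conditions 1 and 3. Distinct paths have distinct endpoints. A global maximizer of $g$ has $D\le4a$, so it continues back to a listed peak. This proves condition 2. ■

## IV. Theoretical Analysis

*Theorem 1:* Let $d\ge1$ be fixed, let Assumption 1 hold, and let the observations follow (1). Then the limit

$$\mu=\lim_{r\downarrow0}\frac{\mathbb E\,\#\{\text{peaks }y:\ \Delta_y\le r^6,\ r\le r_y\le2r\}}{r^6\log2} \tag{9}$$

exists and lies in $(0,\infty)$, and

$$\boxed{\ \lim_{T\to\infty}\frac{\mathcal R_T^\star}{\log^3T}=\frac{\sigma_0^2\,\mu}{72}.\ }$$

For each $\eta\in(0,1/100]$, PECO satisfies $\limsup_T\mathbb ER_T/\log^3T\le(1+20\eta)\sigma_0^2\mu/72$.

We first describe near-ties between peaks, and then prove the two bounds. Both bounds end with the integral

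$$\int_{T^{-1/2}}^1\log(T\delta^2)\log(1/\delta)\,\frac{d\delta}\delta=\frac{L^3}{24}. \tag{10}$$

### A. Near-ties between peaks

Interior maxima of smooth Gaussian fields are known to repel each other; see, e.g., [14]. The next lemma shows that peaks on different faces behave differently.

*Lemma 3:*

(a) For each $n$, the measure $M_f^n\nu_\delta$ gives mass at most $C$ to $\{r\ge1\}$. On $(0,1)$, its density in $r$ is at most $Cr^{-1}e^{-c\delta^2/r^4}$. Pairs on the same face contribute density at most $C$.

(b) If an event has $\mathbb E_0$-probability at most $\vartheta$ for all $x,y$, then the bounds in (a) hold for $\nu_0$ restricted to that event, with an extra factor $\sqrt\vartheta$.

(c) There is $\mu\in(0,\infty)$ such that the density of $r$ under $\nu_\delta$ is $(\mu+o(1))/r$ as $r\to0$, uniformly for $0\le\delta\le r^5$.

*Proof:* For $r\ge1$, the vector $Z$ is uniformly nondegenerate by compactness, which gives the stated bounds. Now let $r<1$. Fix $F,F'$ and put

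$$I=I(F)\cap I(F'),\qquad S=I(F)\setminus I,\qquad S'=I(F')\setminus I,\qquad k=|S|+|S'|.$$

The vector $v=y-x=re$ is supported on $I\cup S\cup S'$. Let $w=|v_{S\cup S'}|$. In polar coordinates, $dx\,dy=r^{|I|+k-1}dx_I\,dr\,de$.

*Step 1: the density.* Consider the divided differences

$$U_1=(\nabla_{I\cup S}f(x),\nabla_{S'}f(y)),\qquad U_2=\frac{\nabla f(y)-\nabla f(x)}r,$$

$$U_3=\frac{f(y)-f(x)-\frac12(\nabla f(x)+\nabla f(y))\cdot v}{r^3}.$$

They extend continuously to $r=0$, where $U_2=\nabla^2f(x)e$ and $U_3=-\partial_e^3f(x)/12$. The components are linearly independent for every $r\ge0$. By compactness, $(U_1,U_2,U_3)$ is uniformly nondegenerate.

Up to a linear combination of $U_1$ and $U_{2,I}$, the difference $f(y)-f(x)$ equals

$$\frac r2\Big(\sum_{i\in S}v_iU_{2,i}-\sum_{i\in S'}v_iU_{2,i}\Big)+r^3U_3=:\tau U_4,\qquad \tau=\sqrt{r^2w^2/4+r^6}.$$

The coefficients of $U_4$ form a unit vector, so $(U_1,U_{2,I},U_4)$ is also uniformly nondegenerate. Changing variables and using Gaussian regression gives

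$$\pi_{x,y}(\delta)\le Cr^{-|I|}\tau^{-1}e^{-c\delta^2/\tau^2},\qquad \mathbb E_\delta M_f^n\le C(1+\delta/\tau)^n. \tag{11}$$

*Step 2: the determinants.* Suppose $x$ and $y$ are peaks. Their face Hessians are semidefinite. Each absolute determinant is therefore at most $M_f^{d-1}$ times the absolute second derivative in any unit tangent direction. Put $\phi(t)=f(x+te)$.

If $k=0$, then $\phi'(0)=\phi'(r)=0$. The trapezoid rule gives $\phi''(0)+\phi''(r)=O(M_fr^2)$. Both terms are nonpositive, so $J\le CM_f^{2d}r^4$.

If $k\ge1$, each absolute determinant is at most $CM_f^d(r+w/r)\le CM_f^d\tau/r^2$. This is trivial when $w\ge r/2$. Otherwise use the tangent direction $e_I/|e_I|$, since $U_{2,I}=0$ implies $|\nabla_I^2f\,e_I|\le CM_f(r+w/r)$ at both points.

Suppose in addition that $S'$ is empty. Then $\phi'(0)=0$, $\phi''(0)\le0$ and $\phi'(r)\ge0$. These force $|\phi''(0)|\le M_fr$, so the determinant at $x$ is $O(M_f^dr)$. The case of empty $S$ is symmetric.

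Combining these bounds with (11) gives the following, up to constants and the exponential factor.

| Configuration | Bound on $J/(\tau M_f^{2d})$ | Bound on the density of $r$ |
|---|---|---|
| $S,S'$ both empty | $r$ | $1$ |
| exactly one empty | $r^{-1}$ | $r^{k-2}$ |
| neither empty | $r^{-2}$ | $r^{k-3}$ |

Since $\tau\le Cr^2$, this proves (a). Cauchy-Schwarz under $\mathbb E_0$ proves (b).

*Step 3: the limit.* Only two configurations can contribute order $1/r$, namely $k=1$ and $|S|=|S'|=1$. By the table, dominated convergence applies to $r$ times the density.

Fix $x_I$ in the open cube, and fix $e$ with $e_i\ne0$ for $i\in S\cup S'$. Let $r\to0$ with $\delta\le r^5$. Then $x$ and $y$ tend to a boundary point $z$, the ratio $r^2/\tau$ converges, and $\delta/\tau\to0$. The density of $(U_1,U_{2,I},U_4)$ at $(0,0,-\delta/\tau)$ converges to a positive limit.

Gaussian regression couples the conditioned processes $f_r$ so that they converge in $C^p$, almost surely and in all moments. The limit $g$ is $f$ conditioned on the limiting functionals being zero. It remains to prove almost sure convergence of the indicator in $\nu_\delta$, and of $J/r$ in the first configuration and $J$ in the second.

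Almost surely, $g$ has a unique maximizer, $\nabla_I^2g(z)$ is invertible, and $\partial_ig(z)\ne0$ for $i\notin I\cup S\cup S'$. If $z$ is not the maximizer of $g$, the indicator is eventually zero.

If $z$ is the maximizer, then all global maximizers of $f_r$ approach $z$. Near $z$, the coordinates outside $I\cup S\cup S'$ are fixed at every peak. Since $\nabla_I^2g(z)\prec0$, we can maximize out the coordinates in $I$. This leaves functions $\psi_r$ of the $k$ inward coordinates $t\in[0,t_0)^k$. They converge in $C^3$ to a function $\psi$ that is maximal at $0$ and has $\nabla\psi(0)=0$. Peaks of $f_r$ near $z$ correspond to local maxima of $\psi_r$.

*Case $k=1$.* Suppose $x$ lies in the larger face; the other order is symmetric. From $\phi'(0)=0$ and $|\phi(r)-\phi(0)|\le r^5$ we get $\phi''(0)/r\to-\partial_e^3g(z)/3$. Use the basis formed by the coordinates $I$ and the vector $e$. The mixed Hessian entries in this basis are $O(r)$, so

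$$J/r\to(\det\nabla_I^2g(z))^2\,|\partial_e^3g(z)|\,/\,(3|e_S|^2). \tag{12}$$

Suppose $z$ maximizes $g$. The limiting constraints give $\psi''(0)=0$. Also $\psi'''(0)$ is a nonzero multiple of $\partial_e^3g(z)$, which is almost surely nonzero. Maximality gives $\psi'''(0)<0$.

The two points correspond to $0$ and to a critical point $t_1\asymp r$. Their values differ by $o(r^3)$, so

$$\psi_r''(t_1)\sim t_1\psi'''(0)/3<0,\qquad \psi_r'(0)\sim t_1^2\psi'''(0)/6<0.$$

Both are local maxima. There are no others nearby, because $\psi_r'$ is strictly concave. Since $f_r(x)\ge f_r(y)$, the indicator is eventually one.

*Case $|S|=|S'|=1$.* Here $J$ converges directly. Suppose $z$ maximizes $g$, and put $Q=-\nabla^2\psi(0)$. Label the two coordinates $1,2$, so that the points are $(t_1,0)$ and $(0,t_2)$ with $t_i=r|e_i|$.

The limiting constraint on $Q$ is $Q_{11}e_1^2=Q_{22}e_2^2$. Almost surely $Q_{11}\ne0$ and $\det Q\ne0$, because these are nonzero rational functions on the support of the conditioned Hessian. Maximality gives $Q_{11},Q_{22}>0$.

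If $\det Q>0$, then $\psi_r$ is strictly concave near $0$, and the indicator is eventually zero.

If $\det Q<0$, maximality on the quadrant forces $Q_{12}>\sqrt{Q_{11}Q_{22}}$. Then $\psi_r$ has no interior local maximum and is strictly concave on each axis. The inward derivative at $(t_1,0)$ is

$$-Q_{12}t_1+Q_{22}t_2+o(r)=-\big(Q_{12}-\sqrt{Q_{11}Q_{22}}\big)t_1+o(r)<0,$$

and likewise at $(0,t_2)$. These two points are exactly the nearby peaks, and the indicator is eventually one.

This proves that the limit $\mu$ exists and is finite.

*Step 4: positivity.* Take $I=\emptyset$, $k=1$ and $z=0$, so that $g$ is conditioned on $\partial_1g(0)=\partial_1^2g(0)=0$. By (2), the function

$$g_0(x)=-\chi(x)(x_1^3+x_2+\dots+x_d)$$

belongs to the support of $g$. Every function that satisfies the two constraints and is close enough to $g_0$ in $C^3$ is maximized at $0$ and has $\partial_1^3g(0)<0$. By (12), this configuration contributes a positive amount to $\mu$. ■

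Lemma 3(c) and (3) prove (9). Integrating the bound in (a) first over $\delta\le\varepsilon$ gives at most $C\min\{\varepsilon,r^2\}/r$. Therefore

$$\mathbb E\sum_{y\ne x^\star}M_f^n1\{\Delta_y\le\varepsilon\}\le C\varepsilon\log(2/\varepsilon),\qquad 0<\varepsilon\le1. \tag{13}$$

For fixed $a\in(0,1/5]$, parts (a) and (c) also give

$$\nu_\delta(r\ge\delta^a)\sim\nu_0(r\ge\delta^a)\sim a\mu\log(1/\delta)\quad\text{as }\delta\to0. \tag{14}$$

### B. Lower bound

We adapt the two-point argument of [7]. From each exact tie we build two objectives with different maximizers that are hard to distinguish, even with gradients.

*Proof of the lower bound in Theorem 1:* Fix a policy, and let $R(g)$ be its expected regret on the objective $g$. Let $T^{-1/2}\le\delta\le1/L$ and $\kappa=\delta^\eta$. Then $\kappa\to0$ uniformly as $T\to\infty$.

Take a triple $(x,y,g)$ from $\nu_0$ with $r\ge\delta^{1/6-\eta}$. Both $x$ and $y$ maximize $g$, and $\delta\le\kappa^6r^6$.

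*Step 1: two perturbations.* For $x\in F$, put

$$P_x(z)=\sum_{i\in I(F)}(z_i-x_i)^2+\sum_{i\notin I(F)}|z_i-x_i|.$$

On $X$ this agrees with a polynomial, and it is at least $|z-x|^2$. Define

$$q=\chi P_xP_y,\qquad u(z)=\frac{\chi(z)\,(y-x)\cdot(z-x)}{\chi(y)r^2},\qquad h=3u^2-2u^3,$$

$$f_-=g-\kappa q-\delta h,\qquad f_+=g-\kappa q+\eta\delta h.$$

We have $h(x)=0$, $h(y)=1$ and $\nabla h(x)=\nabla h(y)=0$. By (2), the shifts $\varphi_\pm=f_\pm-g$ have $\mathcal H$-norm and $C^3$-norm at most $C(\kappa+\delta r^{-3})\le C\kappa$.

On $X$ we have $|\nabla u|\le C/r$, and hence $u^2(1-u)^2\le Cq/r^4$. Also $\nabla h=6u(1-u)\nabla u$ and $h(1-h)=u^2(1-u)^2(3-2u)(1+2u)$. Therefore

$$|\nabla h|^2+|h(1-h)|\le Cq/r^6.$$

For large $T$, it follows that throughout $X$,

$$\begin{aligned}f_-(x)-f_-&\ge\kappa q+\delta h\ \ge\ \tfrac12\kappa q+\delta\big(h^2+\sigma_0^2\sigma_1^{-2}|\nabla h|^2\big),\\ f_+(y)-f_+&\ge\kappa q+\eta\delta(1-h)\ \ge\ \tfrac12\kappa q+\eta\delta(1-h)^2.\end{aligned} \tag{15}$$

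In particular, $x$ maximizes $f_-$ and $y$ maximizes $f_+$.

*Step 2: the cost of distinguishing them.* By the chain rule and the first line of (15), the divergence between the laws of the two histories satisfies

$$\mathrm{KL}(\mathbb P_-\|\mathbb P_+)\le(1+\eta)^2\delta R(f_-)/(2\sigma_0^2).$$

Let $E$ be the event that $h(x_t)\ge1/2$ in at least half the rounds. By (15), the regret on $f_-$ is at least $T\delta/8$ on $E$. The regret on $f_+$ is at least $\eta T\delta/8$ on $E^c$.

The Bretagnolle-Huber inequality [15, Theorem 14.2] states that $\mathbb P_-(E)+\mathbb P_+(E^c)\ge\frac12e^{-\mathrm{KL}}$. So $V=\delta(R(f_-)+\eta^2R(f_+))$ satisfies

$$V\ge\tfrac1{16}\eta^3T\delta^2\exp\big(-(1+\eta)^2V/(2\sigma_0^2)\big).$$

Treating the cases $V\ge L^2$ and $V<L^2$ separately gives, for large $T$,

$$R(f_-)+\eta^2R(f_+)\ge\frac{2\sigma_0^2}{(1+\eta)^2\delta}\big(\log(T\delta^2)-C\log L\big)_+. \tag{16}$$

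*Step 3: return to the prior.* Let $G_\delta$ be the set of triples satisfying

$$r\ge\delta^{1/6-\eta},\qquad \|g\|_{C^3(X)}\le1/\kappa,\qquad |\langle g,\varphi_\pm\rangle|\le\sqrt\kappa.$$

The last two conditions fail with $\mathbb E_0$-probability $O(\kappa)$. Lemma 3(b) and (14) give

$$\nu_0(G_\delta)=(1/6-\eta+o(1))\,\mu\log(1/\delta). \tag{17}$$

At both $x$ and $y$, subtracting $\kappa q$ lowers every inward derivative by at least $c\kappa r^2$. It lowers the face Hessian by at least $c\kappa r^2$ times the identity. The term in $h$ leaves the gradients unchanged and alters the Hessians by $O(\delta/r^2)=o(\kappa r^2)$. Thus $x$ and $y$ are peaks of $f_\pm$, and $J(f_\pm)\ge J(g)$.

On $G_\delta$, these strict inequalities persist within distance $c\kappa^2r^2$ of $x$ and of $y$. There is no other peak in those balls.

By (15), any point $z$ whose gap is at most $\delta$ has $q(z)\le2\delta/\kappa$. Its distance to $\{x,y\}$ is then at most $C\sqrt{\delta/\kappa}/r\le C\kappa^{5/2}r^2$, so it lies in one of the balls. Hence $x$ and $y$ are strictly higher than all other peaks of $f_\pm$.

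An objective has at most one strictly second-highest peak. Apply (3) with $W$ equal to $R(f)$ times the indicator that $y$ is that peak, and then apply (5). The exponential factor is $1+o(1)$ on $G_\delta$, so

$$\int_{T^{-1/2}}^{1/L}\!\int_{G_\delta}R(f_-)\,d\nu_0\,d\delta\le(1+o(1))\,\mathbb ER_T.$$

For $f_+$, exchange $x$ and $y$ and note that the gap is $\eta\delta$. The same argument bounds the corresponding integral by $(1/\eta+o(1))\,\mathbb ER_T$.

Combining these two bounds with (16), (17) and (10) yields

$$\liminf_{T\to\infty}\frac{\mathcal R_T^\star}{L^3}\ge\frac{2\sigma_0^2(1/6-\eta)\mu}{24(1+\eta)^3},$$

since all the error terms are uniform over policies. Now let $\eta\to0$. ■

### C. Upper bound

Let $\mathcal E$ be the event on which the following hold:

- $\|f\|_{C^{p'}(X)}\le L$;
- every average of $n$ noises formed by PECO has magnitude at most $C\sqrt{L/n}$;
- for each arm $i$, the sum of $\max_{K_i}f-f(x_t)$ over its pulls is at most $b_i$.

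On $\mathcal E$, we have $f\in\mathcal C$ at all times and $M\le M_f$. The arm containing $x^\star$ is never discarded.

With suitable constants, $\mathbb P(\mathcal E^c)\le CT^{-2}$. The first two conditions follow from Gaussian tails. For the third, consider an arm with peak $y$ and modulus $m$. Number its pulls by $t$, and let $\zeta_t$ be the gradient noise. The projection inequality and strong concavity give

$$\sum_{t\le n}\big(f(y)-f(x_t)\big)\le\sum_{t\le n}\frac{|\nabla f(x_t)+\zeta_t|^2}{mt}+\sum_{t\le n}\Big(\zeta_t\cdot(x_t-y)-\frac m4|x_t-y|^2\Big).$$

The first sum on the right is controlled by $\mathbb E\exp(c\sum_{t\le T}|\zeta_t|^2/t)\le(eT)^C$. The exponential of $m/(2\sigma_1^2)$ times the second sum is a martingale. Both sums are therefore at most $CM^2L/m$ for all $n\le T$, except with probability $T^{-3}$. At most $T$ arms are pulled, so the claim follows.

By Cauchy-Schwarz, $\mathcal E^c$ contributes $O(1)$ to $\mathbb ER_T$.

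*Lemma 4:* Lines 1 and 2 of PECO have expected regret $O(L^2)$.

*Proof:* Line 1 costs $O(L^{3/2})$. For line 2, let $N(\varepsilon)$ be the number of cells from Lemma 1(b) that meet $\{D\le64C_0M_f\varepsilon\}$. We prove that, for some constant $N_0$,

$$\mathbb E\big[M_f1\{\gamma\le2C_1M_f^2\varepsilon\}\big]\le C\varepsilon,\qquad \mathbb E\big[M_fN(\varepsilon)1\{N(\varepsilon)>N_0\}\big]\le C\varepsilon. \tag{18}$$

This suffices. On $\mathcal E$, level $j$ costs at most $CM_fN(\varepsilon_j)L/\varepsilon_j$, by (6). By Lemma 2, line 2 reaches a level $j\ge1$ only if $\gamma\le2C_1M_f^2\varepsilon_j$. So each level has expected cost $O(L)$, and only $O(L)$ levels fit in the horizon.

*First bound in (18).* We use a volume argument of the kind in [16]. Suppose $\gamma\le2C_1M_f^2\varepsilon$, with the minimum attained at $x\in\bar F$ and $\dim F=n$. Work in the affine hull of $F$, inside $[-2,3]^d$. One of the following holds:

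- for some $i\notin I(F)$, we have $|\nabla_Ff|+|\partial_if|\le CM_f^2\varepsilon$ on a ball of volume $c\varepsilon^n$;
- we have $|\nabla_Ff|\le CM_f^2\varepsilon$ and $s_F\le CM_f\sqrt\varepsilon$ on a tube of volume $c\varepsilon^{n-1/2}$.

The tube has width $\varepsilon$, and length $\sqrt\varepsilon$ along the least singular direction of the Hessian at $x$.

At a fixed point, these two conditions have $M_f$-weighted probabilities $O(\varepsilon^{n+1})$ and $O(\varepsilon^{n+1/2})$, respectively. To see this, let $Y$ be the nondegenerate Gaussian vector of first and second derivatives at that point. Regression gives $M_f\le B:=C(1+|Y|+M')$, where $M'$ is independent of $Y$ and has Gaussian tails.

On $\{2^l\le B<2^{l+1}\}$, the two conditions confine $Y$ to sets of volume at most $C2^{Cl}\varepsilon^{n+1}$ and $C2^{Cl}\varepsilon^{n+1/2}$. For the second volume, note that a symmetric matrix $H+t\,\mathrm{Id}$ has an eigenvalue in $[-a,a]$ only for $t$ in a set of length at most $2na$. The density of $Y$ or the tail of $M'$ supplies a factor $Ce^{-c4^l}$, and we sum over $l$.

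Integrating over the point and dividing by the volume of the ball or tube proves the first bound.

*Second bound in (18).* Let $\rho$ be the cell side. For $N_0$ large, $N(\varepsilon)>N_0$ implies that three points, pairwise at least $\rho$ apart, have $D\le CM_f\varepsilon$. The event $M_f>\varepsilon^{-1/8}$ contributes $O(\varepsilon)$, so we exclude it.

Cover $X$ by cubes of side $c\rho^4$. Fix three of them, $Q_1,Q_2,Q_3$, with centers $z_i$ pairwise at least $\rho/2$ apart. The functions

$$\psi_i(z)=\frac{\chi(z)}{\chi(z_i)}\prod_{l\ne i}\frac{|z-z_l|^2}{|z_i-z_l|^2}$$

have $\mathcal H$-norm at most $C\rho^{-4}$, and $|\psi_i-1\{i=l\}|\le1/6$ on $Q_l$.

Write $f=\tilde f+\sum_i\theta_i\psi_i$, with $\tilde f$ independent of $\theta$. The inverse covariance of $\theta$ is the Gram matrix of the $\psi_i$, so its density is at most $C\rho^{-12}$. Given $\tilde f$, the map $\theta\mapsto(\max_{Q_l}f)_{l\le3}$ is the identity plus a $\frac12$-Lipschitz map in the maximum norm. The three maxima therefore also have joint density at most $C\rho^{-12}$.

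On the event in question, the maxima are bounded by $\varepsilon^{-1/8}$ and differ by at most $C\varepsilon^{7/8}$. This region has volume $O(\varepsilon^{13/8})$. There are $O(\rho^{-12d})$ triples of cubes, and $M_fN(\varepsilon)\le\varepsilon^{-1/8}\rho^{-d}$. The expectation is thus $O(\varepsilon^{3/2}\rho^{-13d-12})$, which is $O(\varepsilon)$ by the choice of $p$. ■

For a peak $y\ne x^\star$, let $n_y$ be the number of pulls of its arm. Set $n_y=0$ if it has no arm or if $\mathcal E$ fails. By Definition 1, the arm's constant in (7) is at most $b_y:=CM_f^2L/s_y$.

*Lemma 5:* Write $\Delta=\Delta_y$. Then

$$\Delta\,\mathbb E[n_y\mid f]\le2(1+11\eta)\sigma_0^2\,\frac{\log^+(T\Delta^2)}\Delta+C\big(\Delta+\Delta^{-1}+b_y\big). \tag{19}$$

If $\Delta\le1$ and $r_y\le\Delta^{1/6+\eta}$, then also

$$\Delta\,\mathbb E[n_y\mid f]\le C\big(M_f^2L\Delta^{-1+2\eta}+\Delta^{-1}+b_y\big). \tag{20}$$

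*Proof:* Condition on $f$ and on the outcome of lines 1 and 2. Give each arm its own independent noise sequence. Let $\bar\zeta_y(n)$ and $\bar\zeta_\star(n)$ be the running means of the value noise for the arms of $y$ and $x^\star$. Put

$$\xi=\max_{n\le T}\big(-\bar\zeta_\star(n)-\beta(n)\big).$$

Apply the Gaussian maximal inequality on the blocks $[t,(1+\eta)t]$ with $t=(1+\eta)^l$, as in [15, Ch. 9]. For $a>0$, this gives

$$\mathbb P(\xi>a)\le\sum_{t}\frac{(1+\eta)t}T\,e^{-ta^2/(2(1+\eta)\sigma_0^2)}\le\frac C{Ta^2}.$$

So the event $\xi>\eta\Delta$ contributes at most $C/\Delta^2$ to the expectation of $n_y$.

Assume now that $\xi\le\eta\Delta$ and that $\mathcal E$ holds. Suppose $y$ is pulled when its count is $n\ge1$ and the count of $x^\star$ is $n_\star$. Comparing the two indices gives $n_\star\ge1$ and

$$(1-\eta)\Delta+n_\star^{-1/2}\le\bar\zeta_y(n)+\beta(n)+n^{-1/2}+b_y/n. \tag{21}$$

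If

$$n\ge\frac{2(1+\eta)^2\sigma_0^2\log^+(T\Delta^2)}{(1-4\eta)^2\Delta^2}+\frac1{\eta^2\Delta^2}+\frac{b_y}{\eta\Delta},$$

then (21) forces $\bar\zeta_y(n)\ge\eta\Delta$. The expected number of such $n$ is at most $C/\Delta^2$. This proves (19).

For (20), let $j$ be the least integer with $\varepsilon:=\varepsilon_j\le\Delta^{1-3\eta}$. Line 4 is run for this $j$ by the time both arms have been pulled

$$\bar n=\lceil\varepsilon^{-2-4\eta}\rceil\le C\Delta^{-2+2\eta}$$

times. Suppose the arm $(K,m)$ of $y$ survives it. Then some $g\in\mathcal C$ has a global maximizer $z\in K$.

Since $y$ maximizes $f$ on $K$ and $z$ maximizes $g$ on $K$, strong concavity and (6) give

$$m|z-y|\le|\nabla g(z)-\nabla f(z)|\le2a_{\max(j,j_0)}.$$

As $m\ge M\sqrt{\varepsilon_{j_0}}$, we obtain $|z-y|\le C\sqrt\varepsilon$. Hence $|z-x^\star|\le C\Delta^{1/6+\eta}$.

The gradient of $g-f$ is at most $2a_j$ at both $z$ and $x^\star$. Its third derivative is at most $2\sqrt\varepsilon$ everywhere on $X$. The trapezoid rule along the segment from $x^\star$ to $z$ gives

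$$\Delta\le(g-f)(z)-(g-f)(x^\star)\le2a_j|z-x^\star|+\sqrt\varepsilon\,|z-x^\star|^3\le CM_f\Delta^{1+\eta}.$$

If $\Delta^\eta<c/M_f$, this is impossible, so the arm is discarded. Any pull of $y$ at a count $n\ge\bar n$ must then have $n_\star<\bar n$. By (21), $\bar n^{-1/2}\le C\sqrt{L/n}+b_y/n$. Thus $n\le C(L\bar n+b_y\sqrt{\bar n})$, which proves (20) in this case.

If $\Delta^\eta\ge c/M_f$, then (20) follows directly from (19). ■

*Proof of the upper bound in Theorem 1:* By Lemma 4, it remains to bound the regret of lines 3 and 4 on $\mathcal E$.

Running line 4 for level $j$ costs at most $CM_fL^{3/2}\varepsilon_j^{-1-\eta}$, because there are $O(\varepsilon_j^{-\eta})$ cells. Put $\theta=(1+\eta)/(2+4\eta)<1/2$. The second-largest pull count is at most $\max_{y\ne x^\star}n_y$. So the total cost of line 4 is at most

$$CM_fL^{3/2}\sum_{y\ne x^\star}n_y^\theta.$$

By (19), $\mathbb E[n_y\mid f]\le CL(1+\Delta_y^{-2}+M_f^4s_y^{-2})$. Since $2\theta<1$, Jensen's inequality, (4) and (13) bound the expected cost of line 4 by $O(L^2)$.

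Line 3 costs at most $\sum_yb_y+\sum_{y\ne x^\star}\Delta_yn_y$. The following contributions are of lower order:

- By (4), the terms $b_y$ and the peaks with $\Delta_y>1$ contribute $O(L)$.
- By (13) and $n_y\le T$, the peaks with $\Delta_y<T^{-1/2}$ contribute $O(L)$.
- For the remaining peaks, sum (13) over dyadic gaps. All terms in (19) and (20), except the first term of (19), contribute $O(L^2)$.

Use (20) when $r_y\le\Delta_y^{1/6+\eta}$, and (19) otherwise. By (3),

$$\mathbb ER_T\le2(1+11\eta)\sigma_0^2\int_{T^{-1/2}}^1\frac{\log(T\delta^2)}\delta\,\nu_\delta\big(r\ge\delta^{1/6+\eta}\big)\,d\delta+O(L^2). \tag{22}$$

By (14) and (10),

$$\limsup_{T\to\infty}\frac{\mathbb ER_T}{L^3}\le(1+11\eta)(1+6\eta)\frac{\sigma_0^2\mu}{72}\le(1+20\eta)\frac{\sigma_0^2\mu}{72}.$$

Letting $\eta\to0$ completes the proof of Theorem 1. ■

The proof also shows which objectives produce the third logarithm.

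*Corollary 1:* Under the assumptions of Theorem 1, for each fixed $\rho>0$, PECO satisfies

$$\mathbb E\big[R_T\,1\{\operatorname{dist}(x^\star,\partial X)\ge\rho\}\big]=O(\log^2T).$$

*Proof:* Lemma 5 is conditional on $f$, so the indicator can be inserted into $\nu_\delta$ in (22). Pairs with $r<\rho$ then lie on the same face, the interior. By Lemma 3(a), the restricted measure has mass bounded uniformly in $\delta$. ■

## V. Illustration in One Dimension

For $d=1$, only the case $k=1$ of Lemma 3 contributes. Near the left endpoint, a tie looks like

$$f(t)\approx f(0)-a\,t(t-r)^2,\qquad a>0.$$

There is a boundary peak at $0$, with the small multiplier $ar^2$, and an interior peak at $r$.

Let $\lambda_2=\operatorname{Var}f'(0)$ and $\lambda_4=\operatorname{Var}f''(0)$. In the proof of Lemma 3 we have $r^2/\tau\to2$ and $J/r\to|g'''(0)|/3$. The limiting Gaussian density is $1/(2\pi\sqrt{\lambda_2\lambda_4})$. There are two endpoints, and either peak may be the higher one. Theorem 1 therefore becomes

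$$\lim_{T\to\infty}\frac{\mathcal R_T^\star}{\log^3T}=\frac{\sigma_0^2}{54\pi\sqrt{\lambda_2\lambda_4}}\ \mathbb E\Big[\,|f'''(0)|\,1\{x^\star=0\}\ \Big|\ f'(0)=f''(0)=0\Big].$$

The three logarithms have separate sources. One is the confidence level $\log(T\Delta^2)$ needed to reject a competing peak. The second comes from summing over the scales of the gap $\Delta$. Both already appear in [7]. The third comes from summing over the scales of the separation $r$ between $\Delta^{1/6}$ and $1$, and it is created by the constraint.

## VI. Conclusion

For smooth stationary priors satisfying Assumption 1, on a box and with independent Gaussian noise, the optimal Bayesian regret with gradients is $(\sigma_0^2\mu/72+o(1))\log^3T$. Any fixed positive level of gradient noise gives the same leading term. A policy organized around certified KKT points approaches this constant without using the kernel.

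The result is asymptotic in $T$ for fixed dimension, and lower-order terms may dominate at practical horizons. PECO needs the horizon and the noise levels, and it searches over a set of functions. An efficient implementation, priors of finite smoothness and curved constraints are not treated here.
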